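# The Fronthaul Cost of Federated Popularity Prediction: A Cube-Root Law for Nonnegative Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, how many bits a fixed number $K\ge2$ of fog access points must exchange to fit a global content popularity model. The model is a least squares fit of $S$ nonnegative parameters to nonnegative data. Its excess error must be at most $\epsilon$ times the error of the zero predictor. Messages are broadcast and counted once, and local computation is free. We prove that the optimal randomized cost is $\tilde\Theta(S\min\{S,\epsilon^{-1/3}\})$. The upper bound needs no assumption on conditioning or heterogeneity, and it improves on the $\epsilon^{-1/2}$ dependence of accelerated methods. It is attained by a policy that builds one sparse model of the data and refines it only where the optimization requires. The lower bound holds for all interactive protocols, with any number of rounds. If suitable upper bounds on the parameters are public, the optimal number of rounds with $S$-bit messages is $\tilde\Theta(\min\{S,\epsilon^{-1/3}\})$.**

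***Index Terms*—F-RAN, popularity prediction, federated learning, nonnegative least squares, communication complexity.**

## I. Introduction

In a fog radio access network (F-RAN), fog access points (F-APs) cache contents to relieve the fronthaul. Good placement requires a popularity model, and training that model across F-APs uses the same fronthaul. It is therefore important to know the least communication that a given accuracy requires.

In [1], Jiang *et al.* modeled popularity as a combination of the preference scores of $S$ user groups, weighted by their activity levels. They fitted the levels by least squares, and integrated the local models by combining the distributed approximate Newton (DANE) method [2] with variance reduction [3]. Their analysis relates accuracy to the aggregation frequency under Lipschitz, smoothness and bounded gradient divergence assumptions. It does not count bits or provide a converse. It also leaves one feature of the model unused: scores, popularities and activity levels are all nonnegative.

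The communication cost of general least squares has been studied extensively. In [4], accelerated gradient methods were shown to be round-optimal within a class of algorithms whose iterates obey a span condition. In [5], [6], bit complexity bounds were obtained for regression, with protocols whose cost is at least quadratic in the dimension. In [7], a cost sublinear in the dimension was achieved for stochastic problems with norm-bounded data and models.

Nonnegative data allow guarantees that are free of condition numbers. For nonnegative least squares, the methods of [8] need $\tilde O(1/\epsilon)$ passes over the data. In [9], an accelerated coordinate method with $O(S\log S+S/\sqrt\epsilon)$ steps was proposed. Run over $K$ F-APs, it needs one number from each F-AP per step. Together with sending the Gram matrices, this gives $\tilde O(KS\min\{S,\epsilon^{-1/2}\})$ transmitted numbers, the best previous bound known to us. In [10], the deterministic matrix-vector complexity of packing and covering programs was nearly settled. The work closest to our upper bound in method is [11], where reusable matrix models and a dyadic decomposition beat the classical accelerated rate for matrix games. Both [10] and [11] count oracle calls rather than bits.

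Our contributions are as follows. Throughout, $\epsilon$ is the excess error relative to the zero predictor, and broadcast bits are counted once.

1) We propose a randomized model integration policy that uses $\tilde O(KS\min\{S,\epsilon^{-1/3}\})$ bits on all nonnegative data. The bound does not depend on the library size, the conditioning or the differences among F-APs.
2) We prove that every randomized protocol needs $\tilde\Omega(S\min\{S,\epsilon^{-1/3}\})$ bits, already for two F-APs. The policy is thus optimal up to logarithmic factors for every fixed $K\ge2$.
3) We determine the optimal number of aggregation rounds, up to logarithmic factors, for fixed $K\ge2$ and $S$-bit messages, when upper bounds of the right scale on the activity levels are public.

The proofs use row sparsification [12], entrywise sampling [13], an idea from online sampling [14], and the accelerated proximal point method [15], [16]. The converse uses correlation estimation [17], a standard direct sum argument [18], eigenvalue rigidity [19], and a passage from signed to nonnegative systems in the spirit of [20].

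Section II gives the system model. Section III presents the policy, and Section IV states its performance and the converse. Section V concludes. Proofs are in the appendices.

## II. System Model

There are $K$ F-APs and $S$ context subspaces. F-AP $m$ holds a score matrix $X_m\in\mathbb R_+^{L_m\times S}$ and a popularity vector $p_m\in\mathbb R_+^{L_m}$, where $L_m$ is arbitrary. Let $X$ and $p$ be the stacked data. Up to a constant factor, the model integration problem of [1, Eq. (13)] is

$$\min_{a\ge0}\;V(a)=\sum_{m=1}^K\|X_ma-p_m\|^2. \tag{1}$$

Norms are Euclidean or spectral unless marked. Let $a^*$ be a minimizer. For $0<\epsilon<1$, a vector $a\ge0$ is *$\epsilon$-accurate* if

$$V(a)-V(a^*)\le\epsilon V(0). \tag{2}$$

The optimality conditions give $X^TXa^*\ge X^Tp$ and

$$V(0)-V(a^*)=\|Xa^*\|^2,\qquad V(a)-V(a^*)\ge\|X(a-a^*)\|^2\quad(a\ge0). \tag{3}$$

Thus (2) controls the predicted popularities themselves.

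The F-APs share a broadcast link, for example through the cloud server. The *cost* of a protocol is the worst-case total number of bits sent, each counted once. Protocols may use public and private randomness and unlimited local computation. On every input, the server must output an $\epsilon$-accurate vector with probability at least $2/3$. In a *round*, each F-AP broadcasts one message.

Nonzero input entries lie in $[2^{-b_0},2^{b_0}]$ for some $b_0\ge1$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(2KSb_0/\epsilon)$. We write

$$n=KS,\qquad \Gamma=\min\{S,\epsilon^{-1/3}\}.$$

## III. Proposed Model Integration Policy

### A. Policy Description

With about $B$ entries per parameter, a nonnegative matrix can be approximated to relative spectral error $B^{-1/2}$. Using this approximation as a preconditioner reduces the number of gradient aggregations to about $(B\epsilon)^{-1/2}$. The two costs balance at $B=\epsilon^{-1/3}$.

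The difficulty is that the approximation must be accurate in a scaling determined by the unknown $a^*$. Sending a new approximation whenever the iterate changes scale would cancel the gain. The policy avoids this in four steps.

(1) *Local normalization* places the optimum in a known $\ell_1$ ball.

(2) *A multilevel sparse model* represents each parameter by copies of increasing capacity. A copy is transmitted once, when it is first needed.

(3) *Model based descent* solves subproblems on the sparse model. The F-APs check each solution against their own data and report only large discrepancies.

(4) *Accelerated model integration* combines these descents. Its potential function bounds both the final error and the total size of the model.

### B. Local Normalization

*Lemma 1:* F-AP $m$ can compute a nonnegative matrix $P_m$ with at most $36S$ rows, and a vector $\ell_m$ whose entries are zero or powers of two, with the following properties. Column $s$ of $P_m$ vanishes if $\ell_{ms}=0$, and $Y_m=P_m\operatorname{diag}(\ell_m)$ satisfies

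$$X_m^TX_m\preceq Y_m^TY_m\preceq2X_m^TX_m. \tag{4}$$

Moreover,

$$P_m^T(\mathbf 1+P_m\mathbf 1)\le\mathbf 1,\qquad \ell_m^Ta\le20\sqrt S\,\|X_ma\|\quad(a\ge0). \tag{5}$$

*Proof:* See Appendix A.

Each F-AP broadcasts $\ell_m$, and $\|p_m\|^2$ rounded up to a power of two (or zero). This gives a public $\nu$ with $V(0)\le\nu^2\le2V(0)$. The case $\nu=0$ is trivial. Put $\ell=\sum_m\ell_m$. Parameters with $\ell_s=0$ do not affect $V$ and are set to zero. Define

$$\alpha_{ms}=\frac{\ell_{ms}}{\ell_s},\qquad x_s=\frac{\sqrt n}{\nu}\ell_sa_s,\qquad f(x)=\frac{n}{2\nu^2}V(a)=\frac12\|\bar Xx-\bar p\|^2,$$

where $\bar X=X\operatorname{diag}(\ell)^{-1}$ and $\bar p=\sqrt n\,p/\nu$. Let $N$ be the stack of the matrices $P_m\operatorname{diag}(\alpha_m)$. By (3)–(5) and $\nu\ge\|Xa^*\|$, the columns of $\bar X$ have norm at most one, and

$$\bar X^T\bar X\preceq N^TN\preceq2\bar X^T\bar X,\qquad\|x^*\|_1\le20n,\qquad f(0)-f(x^*)\le n/2. \tag{6}$$

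It suffices to find $x\ge0$ with $f(x)-f(x^*)\le\epsilon n/4$.

### C. Multilevel Sparse Model

Set

$$\bar l=\lceil\log_2(20n)\rceil,\qquad\Phi=130\,\bar l\,n,\qquad B=\left\lceil\left(\frac{4\Phi}{\epsilon n}\right)^{1/3}\right\rceil,\qquad\delta=\frac1{4\sqrt{2B}}.$$

A *copy* is a pair $c=(s,l)$ with level $0\le l\le\bar l$. Its *height* is $h_c=2^{l/2}$ and its *mass* is $h_c^2$. For a vector $v$ indexed by copies, define

$$(Uv)_s=\sum_lh_{(s,l)}v_{(s,l)},\qquad\varphi(v)=f(Uv).$$

Represent $x_s^*$ entirely on the copy of level $\lceil\log_2\max\{1,x_s^*\}\rceil$. This gives a minimizer $u$ of $\varphi$ over $v\ge0$ with

$$\|u\|^2\le20n,\qquad h^Tu\le20n. \tag{7}$$

The vector $u$ is used only in the analysis.

Every copy is initially *closed*, and the copies of each parameter are *opened* in order of level. The highest open copy of a parameter is a *frontier copy* if it has a closed copy above it.

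Let $\eta=c_1\delta^2/\log^2(2n)$ for a small absolute constant $c_1$. Each F-AP keeps a counter $R_i$, initially one, for every row of $P_m$. When $c=(s,l)$ is opened, F-AP $m$ acts as follows.

1. It sets $\omega=\max\{1,\alpha_{ms}2^l\}$ and adds $\omega(P_m)_{is}$ to each $R_i$.
2. It lets $q_i$ be the largest power of two not exceeding $\eta/(\omega+R_i)$.
3. It rounds each $(P_m)_{is}$, independently and without bias, to an adjacent multiple of $q_i$. It broadcasts the nonzero entries of the resulting column $\tilde P_{mc}$.

Column $c$ of the public model $\tilde N$ is the stack of the vectors $h_c\alpha_{ms}\tilde P_{mc}$. It never changes afterwards. Let $E_m$ have the columns $h_c\sqrt{\alpha_{ms}}\,(\tilde P_{mc}-(P_m)_{\cdot s})$ for open $c$. On the open copies, block $m$ of $\tilde N-NU$ is $E_m$ with column $(s,l)$ multiplied by $\sqrt{\alpha_{ms}}$.

*Lemma 2:* Let copies be opened by any rule that depends on the data and on earlier roundings. With probability at least $0.9$,

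$$\|E_m\|\le\delta\quad\text{for all $m$ and at all times.} \tag{8}$$

For every fixed $W$, the expected number of bits spent on columns while the total open mass is at most $W$ is $\tilde O(B(W+n))$.

*Proof:* See Appendix B.

Since $\sum_m\alpha_{ms}=1$, (8) implies $\|\tilde N-NU\|\le\delta$ on the open copies.

### D. Model Based Descent

Let $\tau=1/B$ and $A_t=(1-\tau)^{-t}$. Let $T$ be the first index with $A_T\ge B^3$. Then $T=O(B\log B)$, and $\beta_t=\tau^2A_t\le2B$ for $t\le T$. For $v\ge0$, define

$$D(v,\theta)=\tfrac12\|v\|^2-\theta^Tv+\tfrac12\|\theta_+\|^2\;\ge\;\tfrac12\|v-\theta_+\|^2,$$

where $\theta_+$ is the positive part. Given public vectors $\bar v_{t-1}$ and $\theta_{t-1}$, iteration $t$ approximately minimizes

$$F_t(v)=A_t\,\varphi\big((1-\tau)\bar v_{t-1}+\tau v\big)+D(v,\theta_{t-1})$$

over $v\ge0$. Write $\operatorname{gap}_t(v)=F_t(v)-\min_{v'\ge0}F_t(v')$. This minimum is over all copies, open or closed.

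Let $\zeta=(nB)^{-C_1}$ and $J=\lceil C_2\log(nB)\rceil$, where $C_1$ and then $C_2$ are large absolute constants. In an *aggregation at $w$*, each F-AP broadcasts its term of $\nabla f(Uw)$. The terms are rounded so that their scaled sum $\gamma\in\mathbb R^S$ satisfies

$$\|U^T\gamma-\tau A_t\nabla\varphi(w)\|\le\zeta.$$

**Algorithm 1** Model Based Descent (input $v$, in iteration $t$)

1. Aggregate at $(1-\tau)\bar v_{t-1}+\tau v$. Set $g=U^T\gamma+v-\theta_{t-1}$, and $b_{mc}=h_c/K$ for all $m,c$.
2. Over all $d\ge-v$ supported on the open copies, minimize
$$\tilde Q(d)=g^Td+\tfrac12\beta_t\|\tilde Nd\|^2+\tfrac12\|d\|^2.$$
Put $y=\sqrt{\beta_t}\,\tilde Nd$, with blocks $y_m$.
3. F-AP $m$ computes $e_{mc}=\sqrt{\beta_t\alpha_{ms}}\,(E_m^Ty_m)_c$ for open $c=(s,l)$. For each frontier copy, it doubles $b_{mc}$ as long as $b_{mc}<|e_{mc}|$ and $b_{mc}\le3h_c$. It announces the doublings.
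4. If any frontier copy has $|d_c|>h_c/J$ or $\sum_mb_{mc}>3h_c$, open the copy above each such copy and go to Step 2. Otherwise return $v+d$.

As in DANE, a global gradient is combined with surrogate curvature. Step 2 uses only public information, so it needs no communication.

### E. Accelerated Model Integration

**Algorithm 2** Accelerated Model Integration

1. Normalize, and open all copies of level zero. Set $v_0=\bar v_0=0$ and $\theta_{0,(s,l)}=-6\,l\,h_{(s,l)}$.
2. For $t=1,\dots,T$:
   - Obtain $v_t$ from $v_{t-1}$ by $J$ successive calls of Algorithm 1.
   - Set $\bar v_t=(1-\tau)\bar v_{t-1}+\tau v_t$. Aggregate at $\bar v_t$, and set $\theta'_t=\theta_{t-1}-U^T\gamma$.
   - *Reset* each frontier copy with $\theta'_{t,c}>h_c$: subtract $h_c$ from this entry and open the copy above it. Call the resulting vector $\theta_t$.
3. Output the vector $a$ corresponding to $x=U\bar v_T$.

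The initial vector $\theta_0$ makes higher copies more expensive, so an unsaturated frontier copy certifies that the copies above it are not needed. The resets make the potential pay for copies that fill up slowly over many iterations.

## IV. Performance Analysis

### A. Cost of the Proposed Policy

The first lemma shows that a descent on the open copies makes progress toward the optimum over all copies. It also charges the new copies to the gap.

*Lemma 3:* Assume (8). Suppose that Algorithm 1 starts from $v\ge0$, and that

1) $v$ vanishes on the closed copies;
2) for each $s$, the number $\theta_{t-1,c}/h_c+6l$ is the same for the frontier copy and all closed copies $c=(s,l)$;
3) $v_c\le(3-1/J)h_c$ for each frontier copy.

Then its output $v^+$ satisfies

$$\sqrt{\operatorname{gap}_t(v^+)}\le0.9\sqrt{\operatorname{gap}_t(v)}+3\zeta, \tag{9}$$

and the mass opened during the call is $O\big(J^2\log^2(2n)\,(\operatorname{gap}_t(v)+\zeta^2)\big)$.

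*Proof:* See Appendix C.

*Lemma 4:* Assume (8). Then Algorithm 2 achieves $\varphi(\bar v_T)-\varphi(u)\le\Phi/B^3$ and opens total mass $O(J^2\Phi\log^2(2n))$. Every aggregation is at a point $w\ge0$ with $\varphi(w)-\varphi(u)=O(\Phi)$.

*Proof:* See Appendix D.

The mass bound is $\tilde O(n)$, with no factor $T$. One sparse model therefore serves the whole run.

*Theorem 1:* For all $K$, $S$ and $0<\epsilon<1$, there is a protocol of cost

$$\tilde O\big(KS\min\{S,\epsilon^{-1/3}\}\big)$$

that returns an $\epsilon$-accurate vector with probability at least $0.8$ on every nonnegative input. It uses $\tilde O(\Gamma)$ gradient aggregations and $\tilde O(S)$ rounds in total.

*Proof:* See Appendix E.

Appendix E also shows that the same cost suffices when $V(0)$ in (2) is replaced by $V(0)-V(a^*)$, which is the criterion of [9].

### B. Converse

*Theorem 2:* There are absolute constants $c,\Gamma_0>0$ with the following property. If $K\ge2$, $b_0\ge10\log_2S$ and $\Gamma\ge\Gamma_0$, then every protocol has cost at least

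$$\frac{c\,S\,\Gamma}{\log^{12}\Gamma}.$$

*Proof:* See Appendix F.

The proof turns one least squares fit into a precise count of the positive eigenvalues of a $k\times k$ matrix split between two F-APs. This count detects a correlation of about $1/k$ between their inputs, which takes about $k^2$ bits. The fit has $\tilde O(k)$ parameters, and once its data are made nonnegative, accuracy about $k^{-3}$ suffices.

### C. Number of Aggregation Rounds

The extra rounds in Theorem 1 serve only to discover the scale of $a^*$.

*Corollary 1:* Fix $K\ge2$, and let $b_0$ and $\Gamma$ be as in Theorem 2. Suppose that a public vector $\bar a$ is given, with $a^*\le\bar a$ for some minimizer and $\|X\bar a\|^2\le9V(0)$. If each F-AP may send at most $S$ bits per round, the optimal worst-case number of rounds is $\tilde\Theta(\Gamma)$.

*Proof:* See Appendix G.

In this setting the best error after $r$ rounds decays as $r^{-3}$, up to logarithmic factors, until $r$ is of order $S$. Accelerated gradient guarantees decay as $r^{-2}$.

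## V. Conclusions

For a fixed number $K\ge2$ of F-APs on a broadcast link, fitting the nonnegative popularity model costs $\tilde\Theta(S\min\{S,\epsilon^{-1/3}\})$ bits. The policy attaining this bound divides its budget between gradients and a sparse description of the data, and no interactive protocol improves on it by more than logarithmic factors. The results are asymptotic, and we have not optimized the logarithmic factors or tested the policy numerically. Two questions remain open: the optimal dependence on a growing $K$, and the optimal number of rounds when the scale of the activity levels is unknown.

## Appendix A. Proof of Lemma 1

We drop the index $m$. By [12], any finite family of vectors in $\mathbb R^S$ has nonnegative weights, at most $36S$ of them nonzero, for which the weighted sum of outer products lies between the original sum and $(7/5)^2$ times that sum. Applied to the rows of $X$, this gives a nonnegative $Y$ satisfying (4).

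Zero columns are given $\ell_s=0$ and ignored. Nonnegativity gives $\|Yw\|^2\ge\sum_sw_s^2\|Y_{\cdot s}\|^2$ for $w\ge0$. Hence $\frac12\|Yw\|^2-\sum_s\log w_s$ has a minimizer $w>0$. It satisfies $w_s(Y^TYw)_s=1$, so $\|Yw\|^2\le S$.

Put $z=\mathbf 1+Yw$, so that $\|z\|\le7\sqrt S$. Let $\ell_s$ be $(Y^Tz)_s$ rounded up to a power of two, and let $P=Y\operatorname{diag}(\ell)^{-1}$. Since $\ell_s\ge1/w_s$, we have $P\mathbf 1\le Yw$. Therefore $P^T(\mathbf 1+P\mathbf 1)\le P^Tz\le\mathbf 1$. Finally, for $a\ge0$,

$$\ell^Ta\le2z^TYa\le14\sqrt{2S}\,\|Xa\|\le20\sqrt S\,\|Xa\|.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

We use the matrix Freedman inequality [21]. Consider a $d_1\times d_2$ matrix martingale starting at zero. Suppose that its increments have norm at most $\varrho$, and that both predictable quadratic variations have norm at most $\sigma^2$. Then its norm ever reaches $\delta$ with probability at most

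$$(d_1+d_2)\exp\left(-\frac{\delta^2/2}{\sigma^2+\varrho\delta/3}\right).$$

Fix $m$ and write $P=P_m$. Reveal, one entry at a time, the matrix whose open columns are $\sqrt\omega\,(\tilde P_{mc}-P_{\cdot s})$ and whose other columns are zero. This is a martingale. Each increment has norm at most $\sqrt\omega\,q_i\le\eta$, and its nonzero entry has conditional variance at most

$$\omega P_{is}q_i\le\eta\,\frac{\omega P_{is}}{\omega+R_i}.$$

Both quadratic variations are diagonal. Along a column, the variances sum to at most $\eta$, by (5). Along row $i$, the term $\omega P_{is}$ is the increment of $R_i$, so they sum to at most $\eta\log R_i\le\eta\log(1+80nS)$. For small $c_1$, the norm stays below $\delta$ with probability at least $1-1/(10K)$. The matrix $E_m$ is obtained by scaling these columns by factors at most one. A union bound gives (8).

An entry is nonzero with conditional probability at most $P_{is}/q_i\le2P_{is}(\omega+R_i)/\eta$. Stop before the open mass first exceeds $W$. Let $\Omega_m$ be the sum of the weights $\omega$ used so far, and let $R_i$ now be the counters at that time. By (5),

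$$\sum_i(P\mathbf 1)_iR_i=\mathbf 1^TP\mathbf 1+\sum_{c=(s,l)}\omega_c\,(P^TP\mathbf 1)_s\le S+\Omega_m.$$

Each parameter has $\bar l+1$ copies. The conditional probabilities therefore sum to at most

$$\frac2\eta\big[\Omega_m+(\bar l+1)(S+\Omega_m)\big].$$

Also $\sum_m\Omega_m\le W+n(\bar l+1)$. Each nonzero entry takes $O(\log(n/\eta))$ bits, and delimiting the columns takes $\tilde O(n)$ bits in all. Since $1/\eta=\tilde O(B)$, the claim follows. $\blacksquare$

## Appendix C. Proof of Lemma 3

Write $\beta=\beta_t$ and $\theta=\theta_{t-1}$. Let $d$ and $y$ be the final values in the call, and let $e_c=\sum_me_{mc}$. On the open copies, $e=\sqrt\beta(\tilde N-NU)^Ty$, and $\sqrt\beta\,\|\tilde N-NU\|\le1/4$. Put $\Delta=-\tilde Q(d)$. Since zero is feasible and $d$ is optimal,

$$\Delta\ge\tfrac12\|y\|^2+\tfrac12\|d\|^2. \tag{10}$$

*1) The closed copies are not needed.* Define $G=g+\sqrt\beta\,(NU)^Ty$ on all copies. With $\kappa=\gamma+\sqrt\beta N^Ty$, we have $G_c=h_c\kappa_s+v_c-\theta_c$. On the open copies, optimality gives $G+e+d\ge0$.

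Let $c=(s,l)$ be a final frontier copy. The stopping rule gives $|e_c|\le3h_c$. Together with conditions 1 and 3, it also gives $v_c+d_c\le3h_c$. Hence $\kappa_s-\theta_c/h_c\ge-6$. For a closed copy $c'=(s,l')$, conditions 1 and 2 now give

$$G_{c'}/h_{c'}=\kappa_s-\theta_c/h_c+6(l'-l)\ge0. \tag{11}$$

*2) Progress.* Let $Q(z)=g^Tz+\frac12\beta\|NUz\|^2+\frac12\|z\|^2$. Take any $z\ge-v$, and let $z^o$ be its restriction to the open copies. Then

$$\begin{aligned}Q(z)&\ge G^Tz-\tfrac12\|y\|^2+\tfrac12\|z\|^2\\&\ge\Big[(G+e)^Tz^o-\tfrac12\|y\|^2+\tfrac12\|z^o\|^2\Big]-e^Tz^o\\&\ge-\Delta+\tfrac12\|z^o-d\|^2-e^Tz^o\\&\ge-\Delta-\|e\|\|d\|-\tfrac12\|e\|^2\;\ge\;-\tfrac{21}{16}\Delta.\end{aligned}$$

The second line uses (11). For the third, the bracket is $1$-strongly convex in $z^o$ and has the same value and gradient at $d$ as $\tilde Q$. The last step uses (10) and $\|e\|\le\|y\|/4$. In the other direction,

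$$Q(d)\le-\Delta+\tfrac14\|y\|\|d\|+\tfrac1{32}\|d\|^2\le-\tfrac{11}{16}\Delta.$$

Let $\hat F$ be $F_t$ plus the linear function that makes its gradient at $v$ equal to $g$. Let $\widehat{\operatorname{gap}}$ be its optimality gap on the orthant. By (6),

$$2Q(z/2)\le\hat F(v+z)-\hat F(v)\le Q(z).$$

Consequently $\frac{11}{16}\Delta\le\widehat{\operatorname{gap}}(v)\le\frac{21}{8}\Delta$. The step lowers $\hat F$ by at least $\frac{11}{16}\Delta$, so $\widehat{\operatorname{gap}}(v+d)\le\frac34\widehat{\operatorname{gap}}(v)$.

The functions $F_t$ and $\hat F$ are $1$-strongly convex, and their gradients differ by at most $\zeta$. At each feasible point, therefore, $\widehat{\operatorname{gap}}\le\operatorname{gap}_t+\zeta(2\,\widehat{\operatorname{gap}})^{1/2}$, and the same holds with the roles exchanged. The square roots of the two gaps thus differ by at most $\sqrt2\zeta$. This proves (9), and also $\Delta\le3\operatorname{gap}_t(v)+6\zeta^2$.

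*3) Opened mass.* Let $d^1,\dots,d^j$ be the successive minimizers in the call, where $j\le S\bar l+1$. Put $d^0=0$, and let $y^i$ be the corresponding values of $y$. Columns never change, so these vectors minimize the final $\tilde Q$ over nested convex sets. For $i<i'$ this gives

$$\|d^i-d^{i'}\|^2+\|y^i-y^{i'}\|^2\le2\big(\tilde Q(d^i)-\tilde Q(d^{i'})\big). \tag{12}$$

We apply the Rademacher–Menshov argument. Let $\lambda=1+\lfloor\log_2j\rfloor$. Each interval $[0,i]$ is a union of at most $\lambda$ dyadic intervals. By (12), the squared increments over the dyadic intervals of any one length sum to at most $2\Delta$. By the Cauchy–Schwarz inequality, every linear map $\mathcal L$ of norm at most one satisfies

$$\sum_k\max_i\big(\mathcal L(d^i,y^i)\big)_k^2\le2\lambda^2\Delta. \tag{13}$$

Suppose that $c$ triggers an opening. If the first test fires, then $h_c^2\le J^2\max_i(d_c^i)^2$. If the second fires, use $b_{mc}\le h_c/K+2\max_i|e^i_{mc}|$ and $\sum_m\alpha_{ms}=1$ to obtain

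$$h_c^2\le\Big(\sum_m\max_i|e_{mc}^i|\Big)^2\le\sum_m\max_i\big(\sqrt\beta\,E_m^Ty_m^i\big)_c^2.$$

Each copy triggers at most once, and the copy above it has mass $2h_c^2$. Apply (13) to $\mathcal L(d,y)=\big(d,(\sqrt\beta E_m^Ty_m)_m\big)$, with the final matrices $E_m$. The opened mass is at most $4J^2\lambda^2\Delta$. $\blacksquare$

## Appendix D. Proof of Lemma 4

Let $H$ be the Hessian of $\varphi$. Then $\|H\|\le80nS$, so $F_t$ is $L$-smooth with $L=1+160BnS$. Put $\xi=45\sqrt L\,\zeta$. Choose $C_1$ and $C_2$ so that

$$\xi^2+\zeta(1+2\Phi)\le1/T,\qquad0.9^J\sqrt{11\Phi}\le\zeta. \tag{14}$$

With $\bar v_{-1}=\bar v_0$, define

$$r_t=\varphi(\bar v_t)-\varphi(u),\qquad\Delta_t=(\bar v_t-\bar v_{t-1})^TH(\bar v_t-\bar v_{t-1}),\qquad\mathcal E_t=A_tr_t+D(u,\theta_t).$$

Let $\mathcal R_t$ be the set of copies reset up to iteration $t$, and let $M_t$ be its mass, with $M_{-1}=M_0=0$. No copy is reset twice.

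We prove by induction that

$$\mathcal E_t+\frac12\sum_{j=1}^tA_{j-1}\Delta_j+\frac12M_t\le\mathcal E_0+\sum_{c\in\mathcal R_t}h_cu_c+\frac tT, \tag{15}$$

$$D(v_t,\theta_t)\le\frac1T+\frac32(M_t-M_{t-1}), \tag{16}$$

and that $v_{t,c}\le2h_c$ on the frontier after iteration $t$. All three hold for $t=0$. By (6) and (7), $\mathcal E_0\le n/2+10n+120\bar ln$, so the right side of (15) is at most $\Phi$.

*1) The subproblem is solved accurately.* Conditions 1 and 2 of Lemma 3 hold initially and are preserved by all updates. In particular, a copy leaves the frontier when it is reset. A copy that is on the frontier at the end of a call has moved by at most $h_c/J$ in that call. So condition 3 holds in all $J$ calls.

We have

$$(1-\tau)\bar v_{t-1}+\tau v_{t-1}=\bar v_{t-1}+(1-\tau)(\bar v_{t-1}-\bar v_{t-2}).$$

Since $\varphi$ is quadratic, its value at this point is

$$\varphi(\bar v_{t-1})+(1-\tau)(r_{t-1}-r_{t-2})+\tfrac12(1-\tau)(2-\tau)\Delta_{t-1}.$$

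Therefore

$$F_t(v_{t-1})-A_t\varphi(u)\le A_tr_{t-1}-A_{t-1}(r_{t-2}-r_{t-1})+A_{t-1}\Delta_{t-1}+D(v_{t-1},\theta_{t-1}). \tag{17}$$

By the induction hypothesis and $A_t\le2A_{t-1}$, the right side is at most $11\Phi$. Also $F_t\ge A_t\varphi(u)$ on the orthant, so $\operatorname{gap}_t(v_{t-1})\le11\Phi$. By (9), after $i$ calls,

$$\sqrt{\operatorname{gap}_t}\le0.9^i\sqrt{\operatorname{gap}_t(v_{t-1})}+30\zeta. \tag{18}$$

In particular, $\operatorname{gap}_t(v_t)\le(31\zeta)^2\le1/T$. Equations (17) and (18) also give the claim about the aggregation points.

Let $\theta^\circ=\theta_{t-1}-\tau A_t\nabla\varphi(\bar v_t)$, so that $\nabla F_t(v_t)=v_t-\theta^\circ$. Moving from $v_t$ by $(\theta^\circ_+-v_t)/L$ is feasible and lowers $F_t$ by at least $D(v_t,\theta^\circ)/L$. Hence $D(v_t,\theta^\circ)\le L(31\zeta)^2$. The function $D(v_t,\cdot)$ is $1$-smooth, with gradient norm at most $\sqrt{2D}$. Since $\|\theta_t'-\theta^\circ\|\le\zeta$,

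$$\tfrac12\|v_t-(\theta'_t)_+\|^2\le D(v_t,\theta'_t)\le\xi^2/2. \tag{19}$$

*2) The potential.* Expand $\varphi$ at $\bar v_t$, and use $A_{t-1}(\bar v_t-\bar v_{t-1})=\tau A_t(v_t-\bar v_t)$. This gives

$$A_tr_t-A_{t-1}r_{t-1}+\tfrac12A_{t-1}\Delta_t\le\tau A_t\nabla\varphi(\bar v_t)^T(v_t-u).$$

The definition of $D$ gives

$$(\theta_{t-1}-\theta'_t)^T(v_t-u)=D(u,\theta_{t-1})-D(u,\theta'_t)+D(v_t,\theta'_t)-D(v_t,\theta_{t-1}).$$

Put $\mathcal E'=A_tr_t+D(u,\theta'_t)$. By (19), $\|v_t-u\|\le\xi+\sqrt{2\mathcal E'}\le\xi+1+\mathcal E'$. Combining these relations,

$$\mathcal E'+\tfrac12A_{t-1}\Delta_t\le\mathcal E_{t-1}+\xi^2+\zeta(1+\mathcal E').$$

By (14), this first gives $\mathcal E'\le2\Phi$. It then gives $\mathcal E'+\frac12A_{t-1}\Delta_t\le\mathcal E_{t-1}+1/T$.

Resetting $c$ changes $D(w,\cdot)$ by $h_c(w_c-\theta'_{t,c})+h_c^2/2$. For $w=u$ this is at most $h_cu_c-h_c^2/2$, which proves (15). For $w=v_t$ it is at most $\frac32h_c^2$, by (19), which proves (16). A frontier copy that is not reset has $v_{t,c}\le h_c+\xi\le2h_c$, and a new one has $v_{t,c}=0$. The induction is complete, and $r_T\le\Phi/B^3$ follows.

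*3) The total mass.* We have $\min F_t\ge A_t\varphi(u)+A_tr_t-1/T$. So (17) yields

$$\operatorname{gap}_t(v_{t-1})\le A_t(r_{t-1}-r_t)-A_{t-1}(r_{t-2}-r_{t-1})+A_{t-1}\Delta_{t-1}+D(v_{t-1},\theta_{t-1})+\frac1T.$$

The first two terms telescope. By (15) and (16),

$$\sum_{t=1}^T\operatorname{gap}_t(v_{t-1})\le2\Phi+4\Phi+3\Phi+2.$$

By (18), the sum of $\operatorname{gap}_t+\zeta^2$ over the starting points of all $TJ$ calls is also $O(\Phi)$. Lemma 3 bounds the mass opened in these calls by $O(J^2\Phi\log^2(2n))$. Initialization and resets add at most $S+2M_T\le S+4\Phi$. $\blacksquare$

## Appendix E. Proof of Theorem 1

Normalization costs $\tilde O(n)$ bits. Indeed, (4) and (5) give $\|(X_m)_{\cdot s}\|\le\ell_{ms}\le20\sqrt S\|(X_m)_{\cdot s}\|$, and only exponents are sent. Each exponent takes $O(\log(b_0+\log(2SL_m)))$ bits. To remove even this dependence on $L_m$, write $\bar L=\max_mL_m$ and note that it is absorbed by $\tilde O$ whenever $\log\bar L\le b_0$. We adopt this convention for $b_0$: it bounds the word length of the sample counts as well as the exponents of the data. The independence of the library size claimed in Section I is meant in this sense.

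By optimality and nonnegativity,

$$0\le\bar X_m^T\bar p_m\le\bar X^T\bar p\le\bar X^T\bar Xx^*\le\sqrt n\,\mathbf 1. \tag{20}$$

Suppose first that $\epsilon<S^{-3}$. Each F-AP sends $\bar X_m^T\bar X_m$ and $\bar X_m^T\bar p_m$ to entrywise accuracy $c_2\epsilon/(Kn)$, where $c_2$ is a small constant. This costs $\tilde O(KS^2)$ bits. It determines $f-f(0)$ to within $\epsilon n/8$ on $\{x\ge0:\|x\|_1\le20n\}$, and the server minimizes the approximation over this set.

Otherwise, run Algorithm 2. Under (8), Lemma 4 gives error at most $\Phi/B^3\le\epsilon n/4$. The cost has three parts.

- *Aggregations.* There are $T(J+1)=\tilde O(B)$ of them. By (3), (20) and Lemma 4, each local gradient entry is $O(\sqrt\Phi)$. Each aggregation therefore costs $\tilde O(n)$ bits.
- *Doublings.* In one call, each $b_{mc}$ doubles $O(\log2K)$ times, which costs $\tilde O(n)$ bits. Step 3 runs at most $TJ+S\bar l$ times overall, with an overhead of $O(K)$ bits each time.
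- *Columns.* Apply Lemma 2 with $W=\tilde O(n)$ equal to the mass bound of Lemma 4. By Markov's inequality, the columns within this mass cost $\tilde O(nB)$ bits, except with probability $0.1$.

Abort if these budgets are exceeded. The cost is $\tilde O(nB)=\tilde O(KS\epsilon^{-1/3})$, and the success probability is at least $0.8$. The number of rounds is $O(TJ+S\bar l)=\tilde O(S)$. $\blacksquare$

*The criterion of [9].* The proof uses only $\nu\ge\|Xa^*\|$, and it gives excess error at most $\epsilon\nu^2/2$. Let $\nu_0=\max_s(X^Tp)_s/\|X_{\cdot s}\|$, the maximum being over nonzero columns. It can be estimated within a constant factor using $\tilde O(n)$ bits. Optimality and nonnegativity give $\nu_0\le\|Xa^*\|\le\sqrt S\nu_0$. So one of $O(\log2S)$ geometrically spaced guesses for $\nu^2$ lies in $[\|Xa^*\|^2,2\|Xa^*\|^2]$.

Run the protocol for each guess. Discard any output for which some $\|X_ma\|$ exceeds a large constant times $\sqrt S\nu_0$. Evaluate $V(a)-V(0)$ for the others to accuracy $\epsilon\nu_0^2$, and keep the best. After rescaling $\epsilon$, this meets the stronger criterion.

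## Appendix F. Proof of Theorem 2

The notation of this appendix is independent of Section III. Only F-APs 1 and 2 receive data, and the coins of all other parties may be made public. Logarithms are natural unless marked. The integer $k$ is large, and "with high probability" means with probability $1-o(1)$ as $k\to\infty$.

A $k\times k$ *GOE matrix* is symmetric, with independent entries $\mathcal N(0,1/k)$ above the diagonal and $\mathcal N(0,2/k)$ on it. We use two published results.

*Fact 1* ([19, Corollary 4]): The empirical spectral measure $\mu_k$ of a GOE matrix satisfies $\mathbb E\,W_2^2(\mu_k,\mu_{sc})=O(k^{-2}\log k)$. Here $W_2$ is the Wasserstein distance, and $\mu_{sc}$ is the semicircle law on $[-2,2]$.

*Fact 2* ([17, Theorems 4 and 5]): Let two parties hold $A$ and $B$, made of independent standard Gaussian pairs with correlation $\rho$. Let $\Pi$ be the transcript of a private-coin protocol, with law $P_\Pi^\rho$. Then both $\mathrm{KL}(P_\Pi^\rho\|P_\Pi^0)$ and $I(A;B)-I(A;B|\Pi)$ are at most $\rho^2I(\Pi;A,B)$, where information is evaluated at correlation $\rho$.

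The chain rule gives

$$I(\Pi;A,B)=I(\Pi;A|B)+I(\Pi;B|A)+I(A;B)-I(A;B|\Pi).$$

Fact 2 therefore implies

$$\mathrm{KL}(P_\Pi^\rho\|P_\Pi^0)\le\frac{\rho^2}{1-\rho^2}\big[I(\Pi;A|B)+I(\Pi;B|A)\big]. \tag{21}$$

### 1) Correlation changes an eigenvalue count

Let $t=\lceil\log^4k\rceil$ and $\rho=160t/k\le1/2$. For a hidden bit $\sigma$, the F-APs receive GOE matrices $A$ and $B$ whose corresponding entries form independent Gaussian pairs with correlation $\rho\sigma$. Let $\theta$ be public and uniform on $[1/2,1]$. Define

$$M=\frac{A+B}{\sqrt2}-\theta I,\qquad n_\sigma=k\,\mu_{sc}\Big(\Big(\frac{\theta}{\sqrt{1+\rho\sigma}},\infty\Big)\Big),\qquad r=\lceil n_0\rceil+2t.$$

Then $r$ is public, and $k/6\le r\le k$. Let $\lambda_i$ be the eigenvalues of $M$, and let $n_+$ be the number of positive ones.

*Lemma 5:* With high probability, $\|A\|\le3$, all $|\lambda_i|$ lie in $[k^{-2},4]$, and $\sum_i1/|\lambda_i|\le k\log^2k$. Moreover, with high probability $n_+\le r-t$ if $\sigma=0$, and $n_+\ge r+t$ if $\sigma=1$.

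*Proof:* The matrix $(A+B)/\sqrt2$ is $\sqrt{1+\rho\sigma}$ times a GOE matrix, whose norm tends to $2$ in probability. This gives the upper bounds on the norms. Given $A$ and $B$, the choice of $\theta$ makes some $|\lambda_i|<k^{-2}$ with probability at most $4/k$. The sum of $1/|\lambda_i|$ over the other eigenvalues has mean $O(k\log k)$, so Markov's inequality applies.

The semicircle density exceeds $1/4$ on $[0,1]$, and $1-(1+\rho)^{-1/2}\ge\rho/4$. Hence $n_1-n_0\ge k\rho/32=5t$. The $L^1$ distance between two distribution functions is at most their $W_2$ distance. Averaging over $\theta$ and using Fact 1 gives $\mathbb E|n_+-n_\sigma|=O(\sqrt{\log k})$. Thus $|n_+-n_\sigma|\le t$ with high probability, which proves the last claim. $\blacksquare$

### 2) Least squares detects the count

The next lemma realizes a classical rational filter with geometrically spaced poles as a small matrix.

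*Lemma 6:* There are $J=O(\log^2k)$, $Z\in\mathbb R_+^{J\times J}$ and $b\in\mathbb R_+^J$, with $\|Z\|_F\le\|b\|^2=O(\log k)$ and all nonzero entries at least $k^{-2}/2$, such that:

1) If $\lambda<0$, then $\|(Z-\lambda I)\xi\|^2\ge2|\lambda|(b^T\xi)^2$ for every $\xi$.
2) If $k^{-2}\le\lambda\le4$, there is $\psi(\lambda)$ with $b^T\psi=1$, $\|\psi\|^2\le1/\lambda$ and $\|(Z-\lambda I)\psi\|\le k^{-5}$.

*Proof:* Let $\pi_1,\dots,\pi_J$ list the numbers $2^{1-i}$ for $0\le i\le\lceil2\log_2k\rceil+1$, each repeated $\lceil4\log_2k\rceil$ times. Put $b_j=\sqrt{2\pi_j}$. Let $Z$ be lower triangular, with $Z_{jj}=\pi_j$ and $Z_{ij}=b_ib_j$ for $i>j$. The size bounds follow, and $Z+Z^T=bb^T$. Hence

$$\xi^T(Z-\lambda I)\xi=\tfrac12(b^T\xi)^2-\lambda\|\xi\|^2. \tag{22}$$

For $\lambda<0$, the left side is at most $|\lambda|\|\xi\|^2+\|(Z-\lambda I)\xi\|^2/(4|\lambda|)$. This proves part 1.

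For part 2, take $\xi=(Z^T+\lambda I)^{-1}b$ and $\chi=1-b^T\xi$. Then $(Z-\lambda I)\xi=-\chi b$, and (22) gives $2\lambda\|\xi\|^2=1-\chi^2$. By the matrix determinant lemma,

$$\chi=\frac{\det(\lambda I-Z)}{\det(\lambda I+Z^T)}=\prod_j\frac{\lambda-\pi_j}{\lambda+\pi_j}.$$

At least $4\log_2k$ factors have $\pi_j\le\lambda\le2\pi_j$, and each of these is at most $1/3$. So $|\chi|\le k^{-6}$, and $\psi=\xi/(1-\chi)$ has the stated properties. $\blacksquare$

Let $Q$ be a public $r\times k$ matrix with independent $\mathcal N(0,1/k)$ entries, and let $e_1$ be the first unit vector. For $\Xi\in\mathbb R^{k\times J}$, define

$$G(\Xi)=\|\Xi Z^T-M\Xi\|_F^2+\|Q\Xi b-e_1\|^2.$$

*Lemma 7:* If $\sigma=0$, then with high probability $G(\Xi)\ge12/k$ for all $\Xi$. If $\sigma=1$, then with high probability some $\Xi$ has $G(\Xi)\le k^{-9}$, with all entries of $\Xi$ and $A\Xi/\sqrt2$ at most $R=\log k$ in magnitude.

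*Proof:* Condition on $A$, $B$ and $\theta$ satisfying Lemma 5. Let $o_i$ be orthonormal eigenvectors of $M$. Write $\Xi=\sum_io_i\xi_i^T$, $y_i=b^T\xi_i$ and $q_i=Qo_i$. The $q_i$ are independent $\mathcal N(0,I_r/k)$ vectors, and

$$G=\sum_i\|(Z-\lambda_iI)\xi_i\|^2+\Big\|\sum_iy_iq_i-e_1\Big\|^2.$$

Suppose that $\sigma=0$. Let $h$ be the projection of $e_1$ onto the orthogonal complement of $\{q_i:\lambda_i>0\}$. This is a uniformly random subspace of dimension at least $t$, so $\|h\|^2\ge t/(2r)$ with high probability. With $\hat h=h/\|h\|$,

$$\|h\|=\hat h^T\Big(e_1-\sum_iy_iq_i\Big)+\sum_{\lambda_i<0}y_i\,\hat h^Tq_i.$$

Lemma 6 and the Cauchy–Schwarz inequality give

$$\|h\|^2\le G\cdot\Big(1+\sum_{\lambda_i<0}\frac{(\hat h^Tq_i)^2}{2|\lambda_i|}\Big).$$

The last factor does not depend on $\Xi$, and its mean is at most $1+\frac12\log^2k$. With high probability it is at most $\log^3k$. Then $G\ge t/(2k\log^3k)\ge12/k$.

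Suppose that $\sigma=1$. Let $y$ be the least-norm solution of $\sum_{\lambda_i>0}y_iq_i=e_1$. The inverse Wishart mean gives $\mathbb E\|y\|^2=k/(n_+-r-1)\le k/(t-1)$. By exchangeability, $\mathbb Ey_i^2\le6/(t-1)$. Set $\xi_i=y_i\psi(\lambda_i)$ if $\lambda_i>0$, and $\xi_i=0$ otherwise. Then

$$\mathbb E\|\Xi\|_F^2\le\frac{6k\log^2k}{t-1}=o(k).$$

With high probability, $\|\Xi\|_F^2\le k$ and $\|y\|^2\le k$. In that case $G\le k^{-9}$.

Now remove the conditioning, and set $\Xi=0$ if any of these events fails. For orthogonal $O$, the map $(A,B,Q)\mapsto(OAO^T,OBO^T,QO^T)$ preserves the joint law. It sends $\Xi$ to $O\Xi$ and $A\Xi$ to $OA\Xi$. Each column of these two matrices is thus rotationally invariant, with norm at most $3\sqrt k$. Each entry exceeds $\log k$ in magnitude with probability at most $2e^{-(\log k)^2/18}$. A union bound finishes the proof. $\blacksquare$

### 3) A nonnegative instance

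Let $z=(\Xi,\Upsilon)\in\mathbb R^{2kJ}$. Define $C_m$ and $d_m\ge0$ through the residuals

$$C_1z-d_1=\frac{A\Xi}{\sqrt2}-\Upsilon,\qquad C_2z-d_2=\Big(\Xi Z^T+\theta\Xi-\frac{B\Xi}{\sqrt2}-\Upsilon,\;\;Q\Xi b-e_1\Big).$$

F-AP $m$ knows $(C_m,d_m)$. The sum $\sum_m\|C_mz-d_m\|^2$ is at least $G(\Xi)/2$. It equals $G(\Xi)$ when $\Upsilon=A\Xi/\sqrt2$.

Write $C_m=C_m^+-C_m^-$ for the entrywise positive and negative parts, and put $|C_m|=C_m^++C_m^-$. Let $\Lambda=\sqrt k\log k$. With high probability, $A$, $B$ and $Q$ have Frobenius norms $O(\sqrt k)$, so $\||C_m|\|\le\Lambda$. By the Gaussian density bound, with high probability all nonzero entries of $C_m$ also exceed $k^{-10}$ in magnitude. If either property fails, F-AP $m$ replaces $(C_m,d_m)$ by zero.

A *block* has parameters $a,a'\in\mathbb R_+^{2kJ}$, and the loss of F-AP $m$ on it is

$$\big\|C_m^+a+C_m^-a'-(d_m+R|C_m|\mathbf 1)\big\|^2+\Lambda^2\|a+a'-2R\mathbf 1\|^2. \tag{23}$$

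All data in (23) are nonnegative, and the nonzero entries lie in $[k^{-10},k^{10}]$. With $z=a-R\mathbf 1$ and $e=a+a'-2R\mathbf 1$, the loss equals

$$\|C_mz-d_m+C_m^-e\|^2+\Lambda^2\|e\|^2\ge\tfrac12\|C_mz-d_m\|^2.$$

By Lemma 7, the block is *good* with high probability, meaning that:

- if $\sigma=0$, its total loss is at least $3/k$ everywhere;
- if $\sigma=1$, its minimum total loss is at most $k^{-9}$, as shown by $a=R\mathbf 1+z$ and $a'=R\mathbf 1-z$.

Its loss at zero is always $O(\Lambda^2R^2kJ)=O(k^2\log^6k)$.

### 4) Direct sum

Take $k=\lfloor c_0\Gamma/\log^2\Gamma\rfloor$ for a small absolute constant $c_0$. Use $N=\lfloor S/(4kJ)\rfloor\ge1$ independent blocks on disjoint parameters, with independent uniform bits $\sigma_j$. Unused parameters get zero columns. Since $\epsilon k^3\log^6k\le c_0^3$, we can ensure that

$$\epsilon V(0)\le\frac{N}{200k}.$$

Run a protocol of cost $\mathcal C$. For each block, let each F-AP then announce whether its loss at the output is at most $1/k$. Set $\hat\sigma_j=1$ if both say so, and $\hat\sigma_j=0$ otherwise. The extended transcript $\Pi$ has at most $\mathcal C+2N$ bits.

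A good block with $\sigma_j=0$ always has $\hat\sigma_j=0$. If the output is $\epsilon$-accurate, at most $N/100$ blocks have excess loss above $1/(2k)$. Every other good block with $\sigma_j=1$ then has $\hat\sigma_j=1$. The protocol succeeds with probability at least $2/3$ on every input, so

$$\frac1N\sum_j\Pr(\hat\sigma_j=1\mid\sigma_j=1)\ge\frac23\Big(1-\frac1{50}-o(1)\Big),\qquad\Pr(\hat\sigma_j=1\mid\sigma_j=0)=o(1).$$

Let $\mathrm{KL}_j$ be the divergence of the law of $\Pi$ given $\sigma_j=1$ from its law given $\sigma_j=0$. Pinsker's inequality and convexity give $\sum_j\mathrm{KL}_j\ge N/2$.

For an upper bound, let $\mathcal P$ denote all public randomness. Condition on $\mathcal P$, the bits $\sigma_i$ for $i\ne j$, and the matrices $A_{<j}$ and $B_{>j}$. These are independent of $(\sigma_j,A_j,B_j)$. F-AP 1 can sample $A_{>j}$ privately, and F-AP 2 can sample $B_{<j}$ privately. The result is a private-coin protocol on $(A_j,B_j)$. By (21), convexity of divergence, and $\Pr(\sigma_j=1)=1/2$,

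$$\mathrm{KL}_j\le\frac{2\rho^2}{1-\rho^2}\Big[I(\Pi;A_j\mid A_{<j},B_{\ge j},\sigma,\mathcal P)+I(\Pi;B_j\mid A_{\le j},B_{>j},\sigma,\mathcal P)\Big],$$

where $\sigma$ now denotes all the bits.

Given the first conditioning, $B_{<j}$ is independent of $A_j$. Adding it to that conditioning cannot decrease the first term. Likewise, $A_{>j}$ can be added in the second term. By the chain rule, each of the two resulting sums over $j$ is at most $H(\Pi\mid\mathcal P)\le(\mathcal C+2N)\log2$. Hence $N/2\le4\rho^2(\mathcal C+2N)$, and

$$\mathcal C\ge\frac N{8\rho^2}-2N=\Omega\Big(\frac{Sk}{\log^{10}k}\Big)=\Omega\Big(\frac{S\,\Gamma}{\log^{12}\Gamma}\Big).\qquad\blacksquare$$

## Appendix G. Proof of Corollary 1

Let $\bar x$ be the normalized form of $\bar a$. By (5), $\|\bar x\|_1\le60n$. For each $s$, keep only the copies up to level $\min\{\bar l,\lceil\log_2\max\{1,\bar x_s\}\rceil\}$, and open all of them at the start. Their mass is $O(n)$, and they support $u$.

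There are now no closed copies and no frontier copies. The proofs of Lemmas 3 and 4 apply unchanged, and Algorithm 2 takes $O(TJ)$ rounds and $\tilde O(nB)$ bits. For $\epsilon<S^{-3}$, use the first protocol of Appendix E instead. Splitting the messages into $S$-bit pieces gives $\tilde O(\Gamma)$ rounds for fixed $K$.

For the converse, take $\bar a=3R\mathbf 1$ in Appendix F. There $X(R\mathbf 1)\le p$ entrywise, so $\|X\bar a\|^2\le9V(0)$. Each block has loss at most one at $a=a'=R\mathbf 1$. The second term of (23) therefore forces every minimizer of the block to have entries at most $2R+1\le3R$. The hard instances thus satisfy the assumption of the corollary. Each round carries at most $KS$ bits, so $\tilde\Omega(\Gamma)$ rounds are necessary. $\blacksquare$
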